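# Bayes risk consistency of hybrid classifiers based on a single pilot estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hybrid classifier corrects parametric estimates of the class densities by kernel or nearest neighbor factors, and averages the resulting posterior probabilities over many levels of smoothing. Chaudhuri, Ghosh and Oja constructed six such classifiers and showed that their misclassification rates converge to the Bayes risk. This article gives a short proof of that theorem which uses no earlier result on density estimation. One pilot estimate controls every kernel and every bandwidth at once, and the nearest neighbor case follows from the kernel case by monotonicity. The proof allows weights that depend on the data. It needs no smoothness of the class densities, no regularity of the kernel and no logarithmic condition on the bandwidth.

**Index Terms :** Bayes risk, data-dependent weights, hybrid classifier, kernel density estimation, multi-scale analysis, nearest neighbor density estimation.

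## 1 Introduction

When $J$ populations on $\mathbb R^d$ have densities $f_j$ and prior probabilities $\pi_j$, the smallest misclassification rate is attained by assigning $x$ to a class that maximizes $\pi_jf_j(x)$. In practice the $f_j$ have to be estimated. Hjort and Glad [11] and Hjort and Jones [12] studied estimates that combine a parametric model with a local correction. Chaudhuri, Ghosh and Oja [2] built three kernel based and three nearest neighbor based classifiers on this principle, and their Theorem 1 asserts that all six are asymptotically optimal. A different family of hybrid classifiers was later proposed in [10].

The proof in [2], the only one we know, rests on several separate limit theorems. For kernels, it uses pointwise consistency and a bias expansion, uniform consistency [18], and the analysis of [11]. For nearest neighbors, it uses the convergence of class proportions [3], the consistency of the density estimate [14], and an expansion of its mean [13], [15]. The appeal to uniform consistency forces extra hypotheses on one of the methods.

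Here two short lemmas, both proved in full, replace these results. The first compares a kernel estimate with a pilot estimate whose bandwidth is much smaller than all those in use. Smoothing the sample gives nearly the same function as smoothing the pilot, and smoothing cannot increase an $L_1$ distance. So a variance bound for the pilot alone settles all bandwidths. The second lemma evaluates the expectation that occurs in the definition of one of the six methods, by deleting one observation.

Several ingredients are due to others. The conclusion of Lemma 1 is essentially known: see [4] for nonrandom bandwidths, and [7] and [5, Chapter 6] for data-dependent ones. Approximating the kernel in $L_1$ is also a device of that literature. The passage from fixed balls to nearest neighbor balls is the idea of Moore and Yackel [16]. For one population, the near unbiasedness in Lemma 2 is classical [9], and the deletion argument resembles one used for the false discovery rate [1]. The bound on the excess risk of a plug-in rule is standard. It can be found in [6], which also treats ordinary kernel and nearest neighbor rules with data-dependent smoothing.

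## 2 Description of the classifiers

The training sample consists of independent observations $x_{ji}\sim f_j$ $(i=1,\dots,n_j;\ j=1,\dots,J)$, where $n=\sum n_j$ and $n_j/n\to\pi_j>0$. Let $\mu_j$ be the empirical distribution of class $j$. Each class has a parametric family of everywhere positive densities $f_j^0(x,\beta_j)$, and $\hat g_j=f_j^0(\cdot,\hat\beta_j)$ is the fitted member.

We write $B(x,r)$ for a closed Euclidean ball, $|B|$ for volume, and $\langle q\rangle_B=|B|^{-1}\int_Bq$ for the average of $q$ over $B$. Also, $\varphi_h(t)=h^{-d}\varphi(t/h)$, and $*$ denotes convolution. In Method-2 of [2], density ratios are truncated to $[0.1,10]$, so we put $\tau(z)=\min\{10,\max\{0.1,z\}\}$.

### 2.1 Hybrid estimates based on kernels

Let $K$ be a probability density, and let $\tilde f_{jh}=K_h*\mu_j$ be the ordinary kernel estimate. The three hybrid estimates are as follows.

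**Method-1 :** $\quad\hat f^{(1)}_{jh}(x)=\hat g_j(x)\,\langle\tilde f_{jh}\rangle_{B(x,3h)}\big/\langle\hat g_j\rangle_{B(x,3h)}$.

**Method-2 :** $\quad\hat f^{(2)}_{jh}(x)=\int K_h(x-y)\,\tau\{\hat g_j(x)/\hat g_j(y)\}\,\mu_j(dy)$.

**Method-3 :** $\quad\hat f^{(3)}_{jh}(x)=\hat g_j(x)\,\tilde f_{jh}(x)\big/(K_h*\hat g_j)(x)$.

### 2.2 Hybrid estimates based on nearest neighbors

Let $B$ be the smallest closed ball centered at $x$ that contains $k$ of the $n$ observations, and let $k_j$ of these come from class $j$. Put $\tilde f_{j,k}(x)=k_j/(n_j|B|)=\mu_j(B)/|B|$.

**Method-1 :** $\quad\hat f^{(1)}_{j,k}(x)=\hat g_j(x)\,\tilde f_{j,k}(x)\big/\langle\hat g_j\rangle_B$.

**Method-2 :** $\quad\hat f^{(2)}_{j,k}(x)=|B|^{-1}\int_B\tau\{\hat g_j(x)/\hat g_j(y)\}\,\mu_j(dy)$.

**Method-3 :** $\quad\hat f^{(3)}_{j,k}(x)=\hat g_j(x)\,\tilde f_{j,k}(x)\big/D_{j,k}(x)$.

Here $D_{j,k}(x)$ is the expectation of $k_j/(n_j|B|)$ for a fresh sample with $n_t$ observations from $\hat g_t$ $(t=1,\dots,J)$, the fitted densities and $k$ being held fixed.

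### 2.3 Aggregation over levels of smoothing

Fix one of the six methods, and denote its estimates by $\hat f^*_{js}$, where $s$ stands for $h$ or $k$. Let $L_n\le U_n$ be nonrandom. Let the weights $W(s)\ge0$ sum to one and vanish outside $[L_n,U_n]$. They may be any measurable functions of the training sample. The aggregated classifier is

$$\mathsf d_A(x)=\arg\max_jT_j(x),\qquad T_j(x)=\sum_sW(s)\lambda_j^s(x),\qquad\lambda_j^s(x)=\frac{\pi_j\hat f^*_{js}(x)}{\sum_t\pi_t\hat f^*_{ts}(x)}.$$

Ties are broken arbitrarily, and we set $\lambda^s_j(x)=\pi_j$ wherever the last ratio is undefined.

### 2.4 Large sample properties

Let $\Delta_n$ be the misclassification probability of $\mathsf d_A$ given the training sample, and let $\Delta^*$ be the Bayes risk. The following theorem is proved in the Appendix.

**Theorem 1 :** *For each $j$, let $f_j^0(x,\beta_j)$ be continuous in $(x,\beta_j)$, and let $\hat\beta_j$ converge in probability to some point $\beta_j^0$ of the parameter space. The parametric models need not be correct. Then $E|\Delta_n-\Delta^*|\to0$*

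*(a) for all three kernel based methods, if $U_n\to0$ and $nL_n^d\to\infty$;*

*(b) for all three nearest neighbor based methods, if $L_n\to\infty$ and $U_n/n\to0$.*

Thus the conditional misclassification rate converges to $\Delta^*$ in probability, and the unconditional rate converges to $\Delta^*$. This contains Theorem 1 of [2]. That paper also assumes smooth $f_j$ and a symmetric, square integrable kernel with finite second moment. For kernel Method-1, it further requires uniformly continuous $f_j$, a kernel of bounded variation, and $nL_n^d/\log n\to\infty$. None of these conditions is used here.

### 2.5 Role of the weight function

The weights recommended in [2] are computed by cross-validation, so they are random. Consistency along each nonrandom sequence of smoothing parameters is not by itself enough for such weights. We therefore prove Propositions 1 and 2 for a random smoothing parameter. Aggregation then needs only the remark that a weighted average over $s$ is an expectation over a random $s$.

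## 3 An example on truncation in Method-2

This section is not needed for Theorem 1. It explains what happens if $\tau$ is dropped from the definition of Method-2.

The proofs below are unchanged for nearest neighbors and for kernels with bounded support. They also cover a Gaussian kernel with Gaussian parametric models. In that case, once $\hat\beta_j\to\beta_j^0$, we have $\hat g_j(x)/\hat g_j(x-ht)\le2e^{\|t\|^2/4}$ for fixed $x$, all $t$ and large $n$. It is then enough to define the remainder $R$ in Proposition 1 with the integrable function $K(t)e^{\|t\|^2/4}$ in place of $K$.

In general, however, the truncation is necessary, even under the assumptions of [2]. Take $d=1$, two classes with equal priors, the Gaussian kernel, and $L_n=U_n=h=n^{-1/5}$. Let both parametric families consist of the single density $g(x)\propto e^{-x^4}$. Let $f_1$ be the Cauchy density and $f_2=g$. With probability tending to one, $M=\max_i|x_{1i}|\ge\sqrt n$. On this event, for fixed $x$ and large $n$, the untruncated estimate of $f_1(x)$ is at least

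$$(\sqrt{2\pi}\,n_1h)^{-1}\exp\{M^4-2n^{2/5}M^2-x^4\},$$

which tends to infinity. The untruncated estimate of $f_2(x)$ has mean $g(x)$, so it is bounded in probability. Hence each $x$ is assigned to class 1 with probability tending to one, and the error rate tends to $1/2>\Delta^*$.

## 4 Concluding remarks

Each of the six hybrid estimates is an ordinary density estimate with a correction that disappears in the limit. The ordinary estimates, for all kernels, bandwidths and numbers of neighbors, are controlled by one pilot estimate per class. The only fluctuations that have to be bounded are those of binomial counts. The same proof applies if the priors in $\lambda_j^s$ are replaced by $n_j/n$, or if each class has its own bandwidth in $[L_n,U_n]$. It gives no rate of convergence.

## Appendix

Write $\|\cdot\|_1$ for the norm of $L_1(\mathbb R^d)$. Apart from elementary probability, we use three textbook facts (see [8, Chapter 8] and [17]).

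* **(F1)** $\|q*\nu\|_1\le\|q\|_1$ if $q\in L_1$ and $\nu$ is a probability measure or density.
* **(F2)** $\|\varphi_r*q-q\|_1\to0$ as $r\to0$, for any probability densities $\varphi$ and $q$.
* **(F3)** (Scheffé) Probability densities that converge pointwise to a probability density converge to it in $L_1$.

Let $X$ have density $f=\sum\pi_tf_t$ and be independent of the training samples and smoothing parameters. If $e_n$ is a random function independent of $X$, Markov's inequality gives $P\{|e_n(X)|>\epsilon\}\le P\{f(X)>M\}+(M/\epsilon)E\|e_n\|_1$ for all $\epsilon,M>0$. Hence

$$E\|e_n\|_1\to0\quad\Longrightarrow\quad e_n(X)\xrightarrow{P}0.\tag{1}$$

To prove convergence in probability, it suffices to find an almost surely convergent subsequence, with the stated limit, inside every subsequence. So in Propositions 1 and 2 we may treat countably many limits in probability as almost sure limits. We do this for $\hat\beta_j\to\beta_j^0$ and for the limits obtained from (1). With $g_j=f_j^0(\cdot,\beta_j^0)$, the continuity of $f_j^0$ then gives

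$$\hat g_j(y)\to g_j(X)>0\quad\text{uniformly in }y\in B(X,r_n),\text{ whenever }r_n\to0.\tag{2}$$

**Lemma 1 :** Let $\varphi$ be a probability density. Let $h$ be any random variable in $[l_n,u_n]$, where $l_n,u_n$ are nonrandom, $u_n\to0$ and $nl_n^d\to\infty$. Then $E\|\varphi_h*\mu_j-f_j\|_1\to0$.

**Proof :** Define $b$ by $b^d=(l_n^d/n)^{1/2}$, so that $b/l_n\to0$ and $n_jb^d\to\infty$. Let $\chi$ be the indicator of the unit cube, and take $q=\chi_b*\mu_j$ as the pilot estimate. We have

$$\varphi_h*\mu_j-f_j=(\varphi_h-\varphi_h*\chi_b)*\mu_j+\varphi_h*(q-f_j)+(\varphi_h*f_j-f_j).$$

By (F1) and a change of scale,

$$\|\varphi_h*\mu_j-f_j\|_1\le\sup_{r\le b/l_n}\|\varphi-\varphi*\chi_r\|_1+\|q-f_j\|_1+\sup_{r\le u_n}\|\varphi_r*f_j-f_j\|_1.$$

The right side does not involve $h$. The two suprema are nonrandom and tend to $0$ by (F2).

It remains to bound the middle term. Since $n_jb^dq(x)$ is binomial, $q(x)$ has mean $\bar q(x)=(\chi_b*f_j)(x)$ and variance at most $\bar q(x)/(n_jb^d)$. Using $q\ge0$, and considering the cases $|q-\bar q|\le\epsilon$ and $|q-\bar q|>\epsilon$, we get

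$$(f_j-q)_+\le|f_j-\bar q|+\min(f_j,\epsilon)+(q-\bar q)^2/\epsilon.$$

As $q$ and $f_j$ both integrate to one,

$$\tfrac12E\|q-f_j\|_1=E\int(f_j-q)_+\le\|f_j-\bar q\|_1+\int\min(f_j,\epsilon)+\frac1{\epsilon n_jb^d}.$$

Let $n\to\infty$, using (F2), and then let $\epsilon\to0$, using dominated convergence. □

**Proposition 1 :** Under the conditions of Theorem 1(a), let $h$ be any random variable in $[L_n,U_n]$. Then $\hat f^{(m)}_{jh}(X)\xrightarrow{P}f_j(X)$ for $m=1,2,3$.

**Proof :** Lemma 1 and (1) give $\tilde f_{jh}(X)\to f_j(X)$.

*Method-1.* If $v$ is the uniform density on $B(0,3)$, then $\langle\tilde f_{jh}\rangle_{B(X,3h)}=\{(v*K)_h*\mu_j\}(X)$. This tends to $f_j(X)$ by Lemma 1 and (1). The remaining factor $\hat g_j(X)/\langle\hat g_j\rangle_{B(X,3h)}$ tends to $1$ by (2).

*Method-2.* Put $R(x)=\int_{\|x-y\|>\sqrt h}K_h(x-y)\,\mu_j(dy)$. Then $\|R\|_1\le\int_{\|t\|>U_n^{-1/2}}K(t)\,dt\to0$, so $R(X)\to0$ by (1). The truncated ratios tend to $1$ uniformly on $B(X,\sqrt h)$ by (2), and $|\tau-1|\le9$ everywhere. Therefore

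$$|\hat f^{(2)}_{jh}(X)-\tilde f_{jh}(X)|\le o(1)\,\tilde f_{jh}(X)+9R(X)\to0.$$

*Method-3.* By (F1)–(F3),

$$\|K_h*\hat g_j-g_j\|_1\le\|\hat g_j-g_j\|_1+\|K_h*g_j-g_j\|_1\to0.$$

The left side is at most $2$, so its expectation also tends to $0$. Now (1) and (2) give $\hat g_j(X)/(K_h*\hat g_j)(X)\to1$. □

**Lemma 2 :** Let the $f_j^0$ be as in Theorem 1. Fix $x$, and fix nonrandom sequences of values of $k$ and $\hat\beta_1,\dots,\hat\beta_J$ such that $k\to\infty$, $k/n\to0$ and $\hat\beta_t\to\beta_t^0$ for all $t$. Then $D_{j,k}(x)\to g_j(x)$.

**Proof :** All probabilities here refer to the fresh sample, whose distances from $x$ are almost surely distinct. Let $k_j^\circ$ count the class $j$ points among the $k-1$ nearest neighbors of $x$. Delete the first class $j$ point $Y$, and let $B'$ be the $(k-1)$-nearest neighbor ball of $x$ in the remaining sample. Then $Y$ is counted in $k_j^\circ$ exactly when $Y\in B'$, and in that case $B=B'$. By symmetry within class $j$ and the independence of $Y$ and $B'$,

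$$a_j:=E\,\frac{k_j^\circ}{n_j|B|}=E\,\frac{\mathbf 1\{Y\in B'\}}{|B'|}=E\,\langle\hat g_j\rangle_{B'}.$$

Given $0<\epsilon<g_j(x)$, choose a fixed ball $A$ centered at $x$ on which $|\hat g_j-g_j(x)|\le\epsilon$ for all large $n$. The number of remaining class $j$ points in $A$ is binomial, with $n_j-1$ trials and success probability at least $(g_j(x)-\epsilon)|A|$. Since $k=o(n)$, Chebyshev's inequality gives $P(B'\subset A)\to1$. On this event $\langle\hat g_j\rangle_{B'}$ is within $\epsilon$ of $g_j(x)$, and otherwise it lies in $[0,1/|A|]$. Hence $a_j\to g_j(x)$, for every $j$.

Finally, $0\le k_j-k_j^\circ\le1=\sum_tk_t^\circ/(k-1)$. Dividing by $n_j|B|$ and taking expectations,

$$0\le D_{j,k}(x)-a_j\le\frac1{k-1}\sum_t\frac{n_t}{n_j}\,a_t\to0.\qquad\square$$

**Proposition 2 :** Under the conditions of Theorem 1(b), let $k$ be any random integer in $[L_n,U_n]$. Then $\hat f^{(m)}_{j,k}(X)\xrightarrow{P}f_j(X)$ for $m=1,2,3$.

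**Proof :** For $c>0$, let $A_c$ be the closed ball of volume $ck/n$ centered at $X$. Apply Lemma 1 and (1) with $h=(k/n)^{1/d}$, taking $\varphi$ uniform on the ball of volume $c$ centered at $0$. This gives

$$F_j(c):=(n/k)\,\mu_j(A_c)\to c\,f_j(X).$$

We may take this to hold almost surely for all $j$ and all rational $c>0$. Each $F_j$ is nondecreasing and its limit is continuous, so the convergence is locally uniform in $c\in(0,\infty)$.

The number of observations in $A_c$, divided by $k$, equals $\sum_t(n_t/n)F_t(c)$, which tends to $cf(X)$. It first reaches $1$ at $c=C:=n|B|/k$, where $B$ is the $k$-nearest neighbor ball of $X$. Since $0<f(X)<\infty$ almost surely, $C\to1/f(X)$. Consequently,

$$|B|=Ck/n\to0\qquad\text{and}\qquad\tilde f_{j,k}(X)=F_j(C)/C\to f_j(X).$$

By (2), $\hat g_j(X)/\hat g_j(y)\to1$ uniformly in $y\in B$. So the estimates of Method-1 and Method-2 both equal $\{1+o(1)\}\tilde f_{j,k}(X)$. The same holds for Method-3, by Lemma 2 applied to the realized values of $X$, $k$ and the $\hat\beta_t$. □

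**Proof of Theorem 1 :** Let $p_j=\pi_jf_j/f$ be the posterior probabilities. Given the training sample, draw $S$ with $P(S=s)=W(s)$, and take $X$ independent of the sample and $S$. Proposition 1 in case (a), or Proposition 2 in case (b), gives $\hat f^*_{jS}(X)\xrightarrow{P}f_j(X)$ for all $j$. Since $f(X)>0$ almost surely, $\lambda_j^S(X)\xrightarrow{P}p_j(X)$. These variables lie in $[0,1]$, so

$$E|T_j(X)-p_j(X)|\le E\sum_sW(s)\,|\lambda_j^s(X)-p_j(X)|=E|\lambda_j^S(X)-p_j(X)|\to0.$$

Because $\mathsf d_A$ maximizes $T_j$, we have $0\le\max_jp_j-p_{\mathsf d_A}\le\sum_j|T_j-p_j|$. Therefore

$$E|\Delta_n-\Delta^*|=E\Big\{\max_jp_j(X)-p_{\mathsf d_A(X)}(X)\Big\}\le\sum_jE|T_j(X)-p_j(X)|\to0.\qquad\square$$
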